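# A Pigeonhole Proof of the Optimal Weights for Epsilon Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kocák and Garivier showed that the optimal sampling weights for identifying an ε-best Gaussian arm are given by the root of one scalar equation. We prove their theorem by completing one square and applying the pigeonhole principle. The scalar equation divides the weight of the candidate answer among its rivals, so that every allocation is split into shares summing to one. No allocation can therefore beat the proposed weights against all rivals at once. The proof needs no minimax theorem, equalization lemma, elimination of variables or differentiation. A separate section gives short, complete proofs for their approximation procedure under a graph smoothness constraint.

## 1 Introduction

A *Gaussian bandit* consists of $K\ge2$ distributions $\mathcal N(\mu_a,1)$, called *arms*, which a learner samples one at a time. In *ε-best arm identification* (ε-BAI), the learner must stop and name an arm whose mean is within $\varepsilon\ge0$ of the largest, with error probability at most $\delta$. For small $\delta$, the number of samples needed is governed by a max-min problem, whose maximizer gives the proportions in which to sample.

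For $\varepsilon=0$, the Gaussian optimality conditions go back to [Glynn and Juneja, 2004]. In the fixed-confidence setting, [Garivier and Kaufmann, 2016] showed that a maximizer equalizes the pairwise costs, and then differentiated in the remaining variable. Positive $\varepsilon$ was treated by [Garivier and Kaufmann, 2019]. Using the game-theoretic viewpoint of [Degenne and Koolen, 2019], [Kocák and Garivier, 2020; 2021] convexified the opponent's strategies and read the weights off a Nash equilibrium. Our subject is Theorem 2 of the 2021 paper.

Other treatments concern $\varepsilon=0$, to which the unstructured Gaussian problem reduces by shifting one mean. [Barrier *et al.*, 2022] express the weights through a convenient scalar, which we borrow and call $r$. [Huang *et al.*, 2026, Proposition 38] fix the weight of the best arm, optimize the other weights, and then optimize the first. The most economical route we know is that of [Balsubramani, 2026, Proposition 9.2]. It reduces the problem to minimizing $1/\gamma+\sum_j1/(d_j-\gamma)$, where the $d_j$ are half the squared gaps, and obtains the scalar equation as a stationarity condition.

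These routes first solve the inner minimization for arbitrary weights and then analyze the resulting nonlinear maximization. We solve the inner problem at a single point, and we replace the outer analysis by one fact: of two probability vectors, neither exceeds the other in every coordinate.

The principle behind this verification is classical weak duality. The identity that drives it is Equation (7) of [Kocák and Garivier, 2021], derived there as a necessary condition for equilibrium. Our contribution is to use that identity as a sufficient condition, which makes its derivation unnecessary.

Section 2 sets up the problem. Section 3 proves the theorem, which concerns arms without structure. Section 4 treats the spectral setting and is independent of Section 3.

## 2 The Complexity of ε-BAI

### 2.1 Characteristic Time

Let $\mathcal L$ be the Laplacian of a graph on $[K]=\{1,\dots,K\}$ with symmetric weights $w_{a,b}\ge0$, and let $\Delta_K$ be the probability simplex. For fixed means $\boldsymbol\mu\in\mathbb R^K$, write

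$$Q(\boldsymbol\omega,\boldsymbol\lambda)\triangleq\sum_{a}\omega_a\frac{(\mu_a-\lambda_a)^2}{2},\qquad S(\boldsymbol\lambda)\triangleq\boldsymbol\lambda^\intercal\mathcal L\boldsymbol\lambda=\sum_{a,b}w_{a,b}\frac{(\lambda_a-\lambda_b)^2}{2}.$$

**Definition 1.** For $R\in[0,\infty]$ and arms $i\ne j$, let

$$\mathcal M^{i,j}_R\triangleq\{\boldsymbol\lambda\in\mathbb R^K: S(\boldsymbol\lambda)\le R,\ \lambda_j-\lambda_i\ge\varepsilon\},\qquad F^i_R(\boldsymbol\omega)\triangleq\min_{j\ne i}\ \inf_{\boldsymbol\lambda\in\mathcal M^{i,j}_R}Q(\boldsymbol\omega,\boldsymbol\lambda).$$

The **characteristic times** of answer $i$ and of the whole problem are given by

$$T^i_{R,\varepsilon}(\boldsymbol\mu)^{-1}\triangleq\sup_{\boldsymbol\omega\in\Delta_K}F^i_R(\boldsymbol\omega),\qquad T^*_{R,\varepsilon}(\boldsymbol\mu)^{-1}\triangleq\max_{i:\ \mu_i\ge\max_a\mu_a-\varepsilon}T^i_{R,\varepsilon}(\boldsymbol\mu)^{-1}.$$

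The statistical meaning of these quantities is explained in [Garivier and Kaufmann, 2019; Kocák and Garivier, 2021]. We use only their definition.

### 2.2 The Underlying Game

Once the answer $i$ is fixed, the learner chooses weights $\boldsymbol\omega$. The environment then chooses a *rival* $j\neq i$ and an *alternative* $\boldsymbol\lambda\in\mathcal M^{i,j}_R$, and pays $Q(\boldsymbol\omega,\boldsymbol\lambda)$. A cheapest alternative is a *best response*.

To prove that some weights are optimal, it is enough to find a payment $v$ that they guarantee and to which the environment can hold all other weights.

## 3 BAI Problem Without Structure

In this section $R=\infty$.

**Theorem 1** ([Kocák and Garivier, 2021, Theorem 2]). *Let $i$ be an arm such that $g_j\triangleq\mu_i-\mu_j+\varepsilon>0$ for all $j\ne i$. Fix any arm $I\ne i$ and, for $c>0$, put*

$$x_j(c)=\left[\left(1+c^{-1}\right)\frac{g_j^2}{g_I^2}-1\right]^{-1}\quad(j\ne i),\qquad f(c)=\sum_{j\ne i}x_j(c)^2,$$

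*so that $x_I(c)=c$. There is exactly one $c^*>0$ with $f(c^*)=1$. The weights*

$$\omega_i^*=\frac1{1+\sum_{j\ne i}x_j(c^*)},\qquad\omega_j^*=x_j(c^*)\,\omega_i^*\quad(j\ne i)$$

*are positive and maximize $F^i_\infty$ over $\Delta_K$.*

**Remark.** Our $g_j^2$ is the quantity $\delta^{i,j}_\varepsilon$ of the original paper. The square is missing from the printed theorem, but appears in Corollary 1 of that paper, on which its proof rests.

We compute the best response to $\boldsymbol\omega^*$ in Section 3.1 and conclude in Section 3.2.

### 3.1 The Candidate Weights and Their Best Response

Substitute $r=(1+c^{-1})/g_I^2$, a bijection from $c>0$ to $r>1/g_I^2$. Then

$$x_j=\frac1{rg_j^2-1}\qquad\text{for all }j\ne i.\tag{1}$$

On the interval $r>1/\min_jg_j^2$, all $x_j$ are positive and $\sum_jx_j^2$ decreases continuously and strictly from $\infty$ to $0$. It therefore equals $1$ exactly once. For any other $r>0$, some $x_j$ is undefined or less than $-1$, so there is no further root. From now on, $r$ and $x_j$ denote the values at the root.

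Let $q_j\triangleq g_j/(1+x_j)$. Define $\boldsymbol\lambda^j$ from $\boldsymbol\mu$ by raising coordinate $j$ by $q_j$ and lowering coordinate $i$ by $x_jq_j$. The two moves add up to $g_j$, so $\boldsymbol\lambda^j\in\mathcal M^{i,j}_\infty$.

**Lemma 2.** *For every $j\neq i$, the vector $\boldsymbol\lambda^j$ minimizes $Q(\boldsymbol\omega^*,\cdot)$ over $\mathcal M^{i,j}_\infty$, and the minimum is $v\triangleq\omega_i^*/(2r)$.*

*Proof.* For $\boldsymbol\lambda\in\mathcal M^{i,j}_\infty$, put $p=\mu_i-\lambda_i$ and $q=\lambda_j-\mu_j$. Then $p+q\ge g_j>0$. Dropping the other coordinates, completing the square and using (1), we get

$$\frac{2\,Q(\boldsymbol\omega^*,\boldsymbol\lambda)}{\omega_i^*}\ \ge\ p^2+x_jq^2\ =\ \frac{x_j(p+q)^2+(p-x_jq)^2}{1+x_j}\ \ge\ \frac{x_j\,g_j^2}{1+x_j}\ =\ \frac1r.$$

Both inequalities are equalities at $\boldsymbol\lambda^j$. □

### 3.2 Proof of Theorem 1

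Lemma 2 gives $F^i_\infty(\boldsymbol\omega^*)=v$. Now take any $\boldsymbol\omega\in\Delta_K$. By the definition of $\boldsymbol\lambda^j$,

$$Q(\boldsymbol\omega,\boldsymbol\lambda^j)=\frac{q_j^2}{2}\,s_j(\boldsymbol\omega),\qquad\text{where}\quad s_j(\boldsymbol\omega)\triangleq\omega_j+x_j^2\,\omega_i.\tag{2}$$

We call $s_j(\boldsymbol\omega)$ the *share* of rival $j$. It is the weight of $j$ plus a fraction $x_j^2$ of the weight of $i$. Since $\sum_{j\ne i}x_j^2=1$, **the shares of every allocation sum to one**.

Hence some rival $j$ has $s_j(\boldsymbol\omega)\le s_j(\boldsymbol\omega^*)$. For this rival,

$$F^i_\infty(\boldsymbol\omega)\le Q(\boldsymbol\omega,\boldsymbol\lambda^j)\le Q(\boldsymbol\omega^*,\boldsymbol\lambda^j)=v=F^i_\infty(\boldsymbol\omega^*).\qquad\square$$

### 3.3 Uniqueness and the Choice of $i$

The proof of Theorem 1 is complete, and it also gives $T^i_{\infty,\varepsilon}(\boldsymbol\mu)=2r/\omega_i^*$. We add two known complements. The second uses the comparison of gaps in [Garivier and Kaufmann, 2019, Appendix B.1].

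**Proposition 3.** *(a) The maximizer in Theorem 1 is unique. (b) If arm $b$ has the largest mean, then $T^*_{\infty,\varepsilon}(\boldsymbol\mu)=T^b_{\infty,\varepsilon}(\boldsymbol\mu)$.*

*Proof.* (a) Suppose $F^i_\infty(\boldsymbol\omega)=v$. By (2), $s_j(\boldsymbol\omega)\ge s_j(\boldsymbol\omega^*)$ for all $j$. Both sides sum to one, so equality holds, and every $\boldsymbol\lambda^j$ is a best response to $\boldsymbol\omega$. Adding $h$ to coordinates $i$ and $j$ of $\boldsymbol\lambda^j$ keeps it in $\mathcal M^{i,j}_\infty$ and changes the payment by

$$h\,q_j(\omega_j-x_j\omega_i)+h^2(\omega_i+\omega_j)/2.$$

This must be nonnegative for all real $h$. Thus $\omega_j=x_j\omega_i$ for every $j\neq i$, and $\boldsymbol\omega=\boldsymbol\omega^*$.

(b) Let $i\ne b$ be any arm, and let $\sigma$ be the transposition of $i$ and $b$. For every $j\ne b$ we have $\mu_b-\mu_j\ge\mu_i-\mu_{\sigma(j)}$. Therefore $\boldsymbol\mu+\boldsymbol z\in\mathcal M_\infty^{b,j}$ implies $\boldsymbol\mu+\boldsymbol z\circ\sigma\in\mathcal M_\infty^{i,\sigma(j)}$. Since $Q(\boldsymbol\omega,\boldsymbol\mu+\boldsymbol z\circ\sigma)=Q(\boldsymbol\omega\circ\sigma,\boldsymbol\mu+\boldsymbol z)$, it follows that $F^i_\infty(\boldsymbol\omega)\le F^b_\infty(\boldsymbol\omega\circ\sigma)$. Take the supremum over $\boldsymbol\omega$. □

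Theorem 1 with $i=b$ thus solves the whole unstructured problem. Its hypothesis fails for $b$ only when $\varepsilon=0$ and the largest mean is tied. In that case $\boldsymbol\mu$ is itself an alternative, and all weights have value zero.

## 4 BAI Problem with Structure

For $R<\infty$, [Kocák and Garivier, 2021] approximate the optimal weights. Their procedure has three ingredients:

- a best response oracle (their Lemmas 5 and 6);
- bounded supergradients (their Lemmas 7 and 9);
- mirror ascent (their Theorem 8).

Several of these steps are only sketched or stated there, so we justify the procedure in full, using standard tools.

Fix $i$ and discard the rivals $j$ for which $\mathcal M_R^{i,j}$ is empty. We assume that some rival remains, since otherwise $F_R^i\equiv\infty$ and there is nothing to optimize.

### 4.1 Best Response Oracle

Projecting onto a half-space avoids the merging of vertices $i$ and $j$ used in the original oracle. Let $\boldsymbol\omega$ have positive entries, let $\boldsymbol\Omega=\operatorname{diag}(\boldsymbol\omega)$, and let $\boldsymbol u=\boldsymbol e_j-\boldsymbol e_i$. For $\gamma\ge0$, define

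$$\boldsymbol A=\boldsymbol\Omega+2\gamma\mathcal L,\qquad\boldsymbol m=\boldsymbol A^{-1}\boldsymbol\Omega\boldsymbol\mu,\qquad\boldsymbol\lambda(\gamma)=\boldsymbol m+\frac{\max\{\varepsilon-\boldsymbol u^\intercal\boldsymbol m,\,0\}}{\boldsymbol u^\intercal\boldsymbol A^{-1}\boldsymbol u}\,\boldsymbol A^{-1}\boldsymbol u.$$

**Lemma 4.** *If $S(\boldsymbol\lambda(0))\le R$, the best response to $\boldsymbol\omega$ in $\mathcal M^{i,j}_R$ is $\boldsymbol\lambda(0)$. Otherwise it is $\boldsymbol\lambda(\gamma)$ for any root of $S(\boldsymbol\lambda(\gamma))=R$, or $\lim_{\gamma\to\infty}\boldsymbol\lambda(\gamma)$ if there is no root. The last case can occur only when $S=R$ on all of $\mathcal M^{i,j}_R$.*

*Proof.* The set $\mathcal M^{i,j}_R$ is closed and convex, and $Q(\boldsymbol\omega,\cdot)$ is a positive definite quadratic. So there is a unique best response.

Up to a constant, $Q(\boldsymbol\omega,\boldsymbol\lambda)+\gamma S(\boldsymbol\lambda)$ equals $\frac12(\boldsymbol\lambda-\boldsymbol m)^\intercal\boldsymbol A(\boldsymbol\lambda-\boldsymbol m)$. The vector $\boldsymbol\lambda(\gamma)$ is the projection of $\boldsymbol m$ onto $\{\boldsymbol u^\intercal\boldsymbol\lambda\ge\varepsilon\}$ in the norm defined by $\boldsymbol A$. Hence, for all $\boldsymbol\lambda\in\mathcal M_R^{i,j}$,

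$$Q(\boldsymbol\omega,\boldsymbol\lambda(\gamma))+\gamma S(\boldsymbol\lambda(\gamma))\le Q(\boldsymbol\omega,\boldsymbol\lambda)+\gamma S(\boldsymbol\lambda)\le Q(\boldsymbol\omega,\boldsymbol\lambda)+\gamma R.\tag{3}$$

This proves the first two cases.

In the last case, continuity gives $S(\boldsymbol\lambda(\gamma))>R$ for all $\gamma$. For $\gamma>0$ and all $\boldsymbol\lambda\in\mathcal M_R^{i,j}$, (3) then yields

$$Q(\boldsymbol\omega,\boldsymbol\lambda(\gamma))\le Q(\boldsymbol\omega,\boldsymbol\lambda),\qquad R<S(\boldsymbol\lambda(\gamma))\le S(\boldsymbol\lambda)+Q(\boldsymbol\omega,\boldsymbol\lambda)/\gamma.$$

So $\boldsymbol\lambda(\gamma)$ is bounded, and each of its limit points as $\gamma\to\infty$ is the best response. The second inequality also forces $S(\boldsymbol\lambda)=R$. □

Taking the cheapest response over all rivals $j$ evaluates $F_R^i(\boldsymbol\omega)$.

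### 4.2 Supergradients and Mirror Ascent

Let $D\triangleq\max_a\mu_a-\min_a\mu_a+\varepsilon$. The next lemma uses the familiar fact that applying a 1-Lipschitz map to every coordinate cannot increase $S$.

**Lemma 5.** *For every $\boldsymbol\lambda\in\mathcal M_R^{i,j}$, there is $\boldsymbol\lambda'\in\mathcal M_R^{i,j}$ such that $|\lambda'_a-\mu_a|\le\min\{|\lambda_a-\mu_a|,D\}$ for all $a$.*

*Proof.* The set $E=[\min_a\mu_a,\max_a\mu_a]\cup[\lambda_i,\lambda_i+\varepsilon]$ has measure at most $D$. Put

$$\varphi(y)=\mu_1+\int_{\mu_1}^y\mathbf 1_E(z)\,dz.$$

This map is 1-Lipschitz and fixes every $\mu_a$. Its range has length at most $D$, and $\varphi(\lambda_j)-\varphi(\lambda_i)\ge\varepsilon$. Take $\lambda_a'=\varphi(\lambda_a)$. □

Thus $F^i_R$ is an infimum of linear functions of $\boldsymbol\omega$ with coefficients in $[0,D^2/2]$. In particular, it is concave and $(D^2/2)$-Lipschitz for $\|\cdot\|_1$.

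For positive $\boldsymbol\omega$ with best response $\boldsymbol\lambda$, put $d_a(\boldsymbol\omega)=(\mu_a-\lambda_a)^2/2$. Then $d_a(\boldsymbol\omega)\le D^2/2$, since otherwise $\boldsymbol\lambda'$ would be strictly cheaper. The same alternative is available against any $\boldsymbol\omega'\in\Delta_K$, which gives the supergradient inequality

$$F^i_R(\boldsymbol\omega')-F^i_R(\boldsymbol\omega)\le(\boldsymbol\omega'-\boldsymbol\omega)^\intercal\boldsymbol d(\boldsymbol\omega).\tag{4}$$

**Theorem 6.** *Let $L\ge D^2/2$ be positive, let $t\ge1$, and let $\eta=L^{-1}\sqrt{2\log(K)/t}$. Start from uniform weights $\boldsymbol\omega_1$ and iterate $\omega_{s+1,a}\propto\omega_{s,a}\exp(\eta\,d_a(\boldsymbol\omega_s))$. Then*

$$T^i_{R,\varepsilon}(\boldsymbol\mu)^{-1}-F^i_R\Big(\frac1t\sum_{s=1}^t\boldsymbol\omega_s\Big)\le L\sqrt{\frac{2\log K}{t}}.$$

*Proof.* We follow the usual analysis of exponential weights [Cesa-Bianchi and Lugosi, 2006]. It relies on Hoeffding's lemma [Hoeffding, 1963]: if $|X|\le L$, then $\log\mathbb Ee^{\eta X}\le\eta\,\mathbb EX+\eta^2L^2/2$.

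Write $\boldsymbol d_s=\boldsymbol d(\boldsymbol\omega_s)$ and $Z_s=\sum_a\omega_{s,a}e^{\eta d_{s,a}}$. Unrolling the iteration gives $\prod_sZ_s=\frac1K\sum_a\exp(\eta\sum_sd_{s,a})$. So for every $\boldsymbol\omega'\in\Delta_K$,

$$\eta\sum_s\boldsymbol d_s^\intercal\boldsymbol\omega'-\log K\ \le\ \sum_s\log Z_s\ \le\ \eta\sum_s\boldsymbol d_s^\intercal\boldsymbol\omega_s+\frac{t\eta^2L^2}{2}.$$

By concavity and (4),

$$F^i_R(\boldsymbol\omega')-F^i_R\Big(\frac1t\sum_s\boldsymbol\omega_s\Big)\le\frac1t\sum_s(\boldsymbol\omega'-\boldsymbol\omega_s)^\intercal\boldsymbol d_s\le\frac{\log K}{\eta t}+\frac{\eta L^2}2=L\sqrt{\frac{2\log K}t}.\qquad\square$$

The same proof applies to any concave function with supergradients in $[-L,L]^K$.

## 5 Conclusion and Open Problems

The two conditions defining the optimal weights each supply half of the proof of Theorem 1. The relation $1+1/x_j=rg_j^2$ makes all rivals equally costly for the environment. The relation $\sum_jx_j^2=1$ conserves the total share, so the learner cannot gain against all of them.

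Under a spectral constraint, a best response may move many arms, and the shares lose their two-term form. It would be interesting to know for which graphs explicit shares still exist, since they could replace mirror ascent.
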